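\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}
\title{Round--Communication Tradeoffs of Distributed ERM: Exact Exponents for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support vector machine (SVM) with regularization parameter $\lambda$ can be trained to accuracy $\epsilon$ by collecting $O(1/(\lambda\epsilon))$ random examples. It has remained open whether this much communication is necessary, and how much a few additional rounds can save. We answer both questions. With $T$ rounds, the optimal number of bits is $(\lambda\epsilon)^{-1/\beta_T}$, where $\beta_T=2-(2/3)^{T-1}$. With a norm constraint in place of the regularizer, it is $\epsilon^{-1/\alpha_T}$, where $\alpha_T=1-2^{-T}$. Both statements hold up to factors polynomial in the dimension, the number of machines, $T$ and $\log(1/\epsilon)$, and both also give the memory needed by $T$-pass streaming algorithms. The upper bounds cover every convex Lipschitz loss of a linear predictor. The lower bounds cover arbitrary randomized algorithms for the hinge and absolute losses. For $N$ i.i.d.\ examples in dimension $d$, we deduce that $O(\log\log N)$ rounds with messages of $\mathrm{poly}(d,\log N)$ bits attain the centralized rate on any number of machines.
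\end{abstract}

\section{Introduction}
Large training sets are often spread over many machines, or can only be read sequentially. The cost of learning is then measured by how much information is moved and by how often the data are consulted \cite{ShamirSrebro,ArjevaniShamir}. This paper determines how these two resources trade off in empirical risk minimization (ERM) with a non-smooth loss. For a data set
$$\cS=\{z_i=(x_i,y_i)\}_{i=1}^N\subset\bR^d\times\bR,$$
divided among $m$ machines, the objective is
\begin{equation}\label{eq:erm}
F(w)=\frac1N\sum_{i=1}^N\ell(w,z_i)+\frac\lambda2\|w\|^2,\qquad w\in\cW,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We seek an \emph{$\epsilon$-minimizer}, that is, a point $\hat w\in\cW$ with $F(\hat w)\le F_*+\epsilon$, where $F_*=\min_{\cW}F$. The main examples are the hinge loss $(1-y\ip wx)_+$ and the absolute loss $|\ip wx-y|$.

The simplest method gathers a random subsample and solves the problem there. It takes one round and $O(1/(\lambda\epsilon))$ examples \cite{SSS}. At the other extreme, cutting-plane methods use a number of bits polylogarithmic in $1/\epsilon$, but their number of rounds grows with $d$. Even the first of these endpoints is not settled. For one-pass SVM training with constant $\lambda$, Andoni et al.\ \cite{Andoni} left a gap between $\Omega(\epsilon^{-1/2})$ and $O(d/\epsilon)$. For several rounds, Arjevani and Shamir \cite{ArjevaniShamir} asked for lower bounds that make no structural assumption on the algorithm.

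We obtain the following results, stated here without factors polynomial in $d$, $m$, $T$ and logarithms.
\begin{itemize}
\item \textbf{Result I}. For the regularized problem, $(\lambda\epsilon)^{-1/\beta_T}$ bits are necessary and sufficient in $T$ rounds or passes. The exponents are $1,\frac34,\frac9{14},\dots$, with limit $\frac12$. The case $T=1$ closes the gap in $\epsilon$ left by \cite{Andoni}.
\item \textbf{Result II}. For the norm-constrained problem, $\epsilon^{-1/\alpha_T}$ bits are necessary and sufficient. The exponents are $2,\frac43,\frac87,\dots$, with limit $1$.
\item \textbf{Result III}. For i.i.d.\ data, $O(\log\log N)$ rounds attain the centralized learning rate with messages of $\mathrm{poly}(d,\log N)$ bits. This needs no condition on $m$, no smoothness of the loss and no density of the data.
\end{itemize}

Section II states the theorems, Section III relates them to earlier work, and Section IV concludes. Section V contains the proofs.

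\section{Main Results}
We begin with the two models of computation. Local computation and shared randomness are free in both.

\begin{definition}[$T$-round protocol]
The data are split among $m$ machines, and the sizes of the parts are public. In each of $T$ rounds, a coordinator sends a message to every machine and receives a reply. The coordinator then outputs $\hat w$. The cost is the worst-case total number of bits sent, using prefix-free messages.
\end{definition}

\begin{definition}[$T$-pass algorithm]
The algorithm reads the data $T$ times in a given order and then outputs $\hat w$. The cost is the number of bits of memory that it keeps from one example to the next.
\end{definition}

A method \emph{has accuracy $\epsilon$} if, for every data set and every split or order, it returns an $\epsilon$-minimizer with probability at least $2/3$. The letter $C$ denotes sufficiently large universal constants. We write
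$$\alpha_T=1-2^{-T},\qquad \beta_T=2-(2/3)^{T-1},\qquad h_{s,\delta}=d\big(d\log s+\log(1/\delta)\big).$$

\subsection{Assumptions}
\begin{assumption}[\textbf{Lipschitz loss}]\label{as:loss}
Every example satisfies $\|x\|\le1$ and $|y|\le1$. The loss is $\ell(w,z)=\phi(\ip wx,y)$, where $\phi(\cdot,y)$ is convex and $1$-Lipschitz.
\end{assumption}
This includes the hinge, absolute, quantile and logistic losses. We consider both standard ways of controlling the predictor.

\begin{assumption}[\textbf{regularized problem}]\label{as:reg}
$\lambda>0$ and $\cW=\bR^d$.
\end{assumption}
\begin{assumption}[\textbf{constrained problem}]\label{as:con}
$\lambda=0$ and $\cW=\{w:\|w\|\le B\}$.
\end{assumption}

\subsection{Communication Bounds}
\begin{theorem}\label{th:reg}
Let Assumptions \ref{as:loss} and \ref{as:reg} hold, and let $T\ge1$.

(a) For $2\le s\le N$ and $\delta\in(0,1)$, there is a $T$-round protocol that transmits $s$ examples and $O(mT)$ vectors of $O(d\log s)$ bits each, such that with probability at least $1-\delta$,
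$$F(\hat w)-F_*\le\frac C\lambda\left(\frac{h_{s,\delta}}s\right)^{\beta_T}.$$
A $T$-pass algorithm that stores $s$ examples and $O(d\log(dN))$ further bits has the same guarantee.

(b) Let $\ell$ be the hinge or the absolute loss. Suppose that $\lambda\le1/32$, $\epsilon\le\lambda^4$ and $d\ge CT^3\log(1/\epsilon)$. Every $T$-round protocol on $m\ge T+1$ machines, and every $T$-pass algorithm, that has accuracy $\epsilon$ costs at least
$$\left\lfloor\frac{(\lambda\epsilon)^{-1/\beta_T}}{(T\log(1/\epsilon))^{C}}\right\rfloor\text{ bits}.$$
\end{theorem}

For the two losses in (b), rounding the examples to $O(\log(d/(\lambda\epsilon)))$ bits per coordinate changes $F$ by at most $\epsilon/4$ on the ball of radius $1/\lambda$. This ball contains the minimizer and the output. Part (a) therefore gives accuracy $\epsilon$ at cost\footnote{$\tilde O$ hides logarithmic factors.}
$$\tilde O\big(d^3(\lambda\epsilon)^{-1/\beta_T}+mTd\big).$$
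For fixed $T$, the lower bound already holds with $d=O(\log(1/\epsilon))$ and $N=\mathrm{poly}(1/\epsilon)$. Hence no polynomial dependence on $d$ and $\log N$ can buy a smaller exponent.

\begin{remark}
The SVM in \cite{Andoni} also has a regularized intercept. Part (a) handles it by appending a constant feature and rescaling. For part (b), add the example $(-x,-y)$ alongside each $(x,y)$. The objective is then convex and even in the intercept, so setting the intercept to zero never increases it. Thus both parts apply to that formulation.
\end{remark}

\subsection{Communication Bounds without Strong Convexity}
\begin{theorem}\label{th:con}
Let Assumptions \ref{as:loss} and \ref{as:con} hold, and let $T\ge1$.

(a) With the resources of Theorem \ref{th:reg}(a), in either model, one can ensure that with probability at least $1-\delta$,
$$F(\hat w)-F_*\le CB\left(\frac{h_{s,\delta}}s\right)^{\alpha_T}.$$

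(b) Let $\ell$ be the hinge or the absolute loss. Suppose that $B=3$, $\epsilon\le1/10$ and $d\ge CT^3\log(1/\epsilon)$. Every $T$-round protocol on $m\ge T+1$ machines, and every $T$-pass algorithm, that has accuracy $\epsilon$ costs at least
$$\left\lfloor\frac{\epsilon^{-1/\alpha_T}}{(T\log(1/\epsilon))^{C}}\right\rfloor\text{ bits}.$$
\end{theorem}

Two consequences are worth recording.
\begin{itemize}
\item[1)] At the statistical accuracy $\epsilon=N^{-1/2}$, one, two and three rounds cost about $N$, $N^{2/3}$ and $N^{4/7}$ bits. For the regularized problem at $\epsilon=1/(\lambda N)$, the corresponding upper bounds are $N$, $N^{3/4}$ and $N^{9/14}$.
\item[2)] The limiting exponent is reached after $O(\log\log(1/\epsilon))$ rounds. Even $\epsilon^{-o(1)}$ rounds cannot lower it further.
\end{itemize}

\subsection{Risk Bounds for I.I.D. Data}
Now let the examples be i.i.d., and let $R(w)=\bE_z\ell(w,z)+\frac\lambda2\|w\|^2$.

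\begin{theorem}\label{th:iid}
Let Assumption \ref{as:loss} hold and $N\ge4$. Suppose that each machine holds $n=N/m$ examples and that the first machine is the coordinator. For every $m$, there is a protocol with $O(\log\log N)$ rounds such that
$$\bE R(\hat w)-\min_{\cW}R\le\begin{cases}C/(\lambda N)&\text{under Assumption \ref{as:reg}},\\ CB/\sqrt N&\text{under Assumption \ref{as:con}}.\end{cases}$$
Each of the other machines sends $O(d^4\log^2N)$ examples in total, and exchanges at most two vectors of $O(d\log N)$ bits per round.
\end{theorem}
These are the usual distribution-free rates of ERM on the pooled sample.

\section{Comparison with Related Work}
Table \ref{tab} summarizes the dependence on the accuracy.

\begin{table}[h]
\caption{Cost of accuracy $\epsilon$ for the hinge loss, with constant $\lambda$ or $B$, omitting factors polynomial in $d$, $m$, $T$ and logarithms.}
\label{tab}\centering
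\begin{tabular}{lllll}\toprule
Source&Problem&Rounds or passes&Upper bound&Lower bound\\\midrule
\cite{SSS,Andoni}&Regularized&$1$&$\epsilon^{-1}$&$\epsilon^{-1/2}$\\
Theorem \ref{th:reg}&Regularized&$1$&$\epsilon^{-1}$&$\epsilon^{-1}$\\
Theorem \ref{th:reg}&Regularized&$T$&$\epsilon^{-1/\beta_T}$&$\epsilon^{-1/\beta_T}$\\
Subsampling \cite{BM}&Constrained&$1$&$\epsilon^{-2}$&--\\
Theorem \ref{th:con}&Constrained&$T$&$\epsilon^{-1/\alpha_T}$&$\epsilon^{-1/\alpha_T}$\\\bottomrule
\end{tabular}
\end{table}

The closest work is \cite{Andoni}. It improves on subsampling in dimensions one and two, and proves the lower bound in the first row in logarithmic dimension. Nearly tight bounds are known for the different task of sketching the \emph{values} of the objective \cite{LWW,Andoni,LLW}. Those bounds concern a single summary of the data and do not determine the cost of finding a minimizer.

Without a fixed limit on rounds, the bit complexity of regression and linear programming is studied in \cite{VWW,Ghadiri}. For linear programming and the hard-margin SVM, Assadi et al.\ \cite{AKZ} use $O(dr)$ rounds and communication proportional to $N^{1/r}$, and prove lower bounds by round elimination. Our savings begin with the second round in every dimension. The multi-round lower bounds of \cite{ArjevaniShamir,Lee} restrict the operations that a machine may perform. The unrestricted bound in \cite{ArjevaniShamir} is for one round and quadratic objectives.

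Correcting a subsample objective by a global gradient is the basis of \cite{DANE,JLY}. For smooth losses, variance reduction needs few rounds when $m\lesssim n$ \cite{Lee}, and a square-root recursion like the one behind $\alpha_T$ appears in \cite{VRADA}. For non-smooth losses, Portnoy and Koenker \cite{PK} refine a subsample fit of quantile regression, and Wang et al.\ \cite{WYCL} give a multi-round SVM estimator. Both analyses use regularity of the data distribution, which we do not assume.

Our proofs use several known techniques. Applying Bernstein's inequality on a net, with a variance controlled by the excess risk, follows \cite{ZYJ,LDW}, where that control comes from smoothness. Storing bits in a sum of piecewise linear functions by Fourier analysis on the cube is the approach of \cite{LWW}. Lemma \ref{lem:pc} is a version of the pointer-chasing bounds of \cite{NW,GM}. To our knowledge, the two remaining ingredients are new in this setting.
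\begin{itemize}
\item[1)] We linearize at the centroid of the set of near-minimizers. This gives the variance bound without smoothness, at the price of one subgradient per round.
\item[2)] We build hinge losses whose \emph{gradient} performs a table lookup while few of them are active. Such lookups can be chained, and the chain matches the upper bound at every $T$.
\end{itemize}

\section{Conclusion}
We found the exponent of $1/\epsilon$ in the cost of SVM training for every number of rounds or passes, with and without strong convexity. One subsample, followed by one subgradient per round, attains it. Several questions remain.
\begin{itemize}
\item[1)] The polynomial factors in $d$ and $T$ are not matched, and our lower bounds do not address constant dimension.
\item[2)] Theorem \ref{th:reg}(b) assumes $\epsilon\le\lambda^4$. The transition between the two families of exponents for smaller $\lambda$ is not determined here.
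\item[3)] The lower bounds use a worst-case split. We do not show that the number of rounds in Theorem \ref{th:iid} is necessary.
\end{itemize}

\section{Proof}
We describe the idea first, and then prove the upper bounds, the lower bounds and Theorem \ref{th:iid}. Put $\gamma_t=\beta_t$ under Assumption \ref{as:reg} and $\gamma_t=\alpha_t$ under Assumption \ref{as:con}. The exponents satisfy
\begin{equation}\label{eq:rec}
2\alpha_{t+1}=1+\alpha_t,\qquad \tfrac32\beta_{t+1}=1+\beta_t.
\end{equation}

\subsection{The Key Idea}
Write each loss as its tangent at a point $c$ plus a non-negative remainder. One round reveals the slope of the average tangent, so the subsample only has to estimate the remainder.

Suppose that accuracy $\epsilon_t$ has been reached. At an arbitrary near-minimizer, the tangent may be steep and the remainder large. At the \emph{centroid} of the near-minimizers, the average remainder is $O(d\epsilon_t)$ on that whole set. Its increments over a distance $r$ then have variance $O(rd\epsilon_t)$. Ignoring $d$ and logarithms, the next accuracy is
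$$\epsilon_{t+1}\approx\sqrt{r\epsilon_t/s}.$$
Without strong convexity $r\approx1$, and with it $r\approx\sqrt{\epsilon_{t+1}/\lambda}$. These two choices give \eqref{eq:rec}.

For the lower bound, each machine encodes a table in its data. Block $j$ of the minimizer is the entry of table $j$ addressed by block $j-1$. Each lookup must be weak enough to leave the preceding block in place. This requirement leads to the same recursion.

\subsection{Proof of Theorems \ref{th:reg}(a) and \ref{th:con}(a)}
Under Assumption \ref{as:reg}, the minimizer has norm at most $1/\lambda$, and we set $B=1/\lambda$. Replace $F(w)$ by $F(Bw)/B$. It now suffices to treat convex $1$-Lipschitz losses on the unit ball $\bB$, with $\lambda\in\{0,1\}$, and to multiply the final error by $B$.

Fix a minimizer $w_*$ over $\bB$ and a choice of subgradients $g(c,z)\in\partial\ell(c,z)$. Define
$$\cE(w)=F(w)-F(w_*),\qquad D(w,c,z)=\ell(w,z)-\ell(c,z)-\ip{g(c,z)}{w-c}.$$
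The remainder $D$ is $2$-Lipschitz in $w$ and lies in $[0,4]$ for $w,c\in\bB$. Let $P$ denote the average over $\cS$, and $P_s$ the average over $s$ examples drawn uniformly without replacement. Write $D(w,c)=PD(w,c,\cdot)$.

Let $\cN\subset\bB$ be an $\eta$-net of $\bB$, with $\eta=s^{-4}$ and $|\cN|\le(3/\eta)^d$. Set
$$\theta=\frac4s\log\frac{4|\cN|^2}\delta,\qquad\mu=30d\theta,\qquad\epsilon_t=2^{13}\mu^{\gamma_t}.$$
Then $\mu\le Ch_{s,\delta}/s$. Since $\cE\le4$ on $\bB$, we may assume $\mu\le1$. Note that $\theta\ge4/s$ and $\eta\le\mu^2\le\epsilon_t$.

\emph{The protocol.} In round one, the coordinator collects the subsample and forms $F_1(w)=P_s\ell(w,\cdot)+\frac\lambda2\|w\|^2$. Round $t+1$ has three steps.
\begin{enumerate}
\item The coordinator broadcasts a point $c_t\in\cN$ within distance $\eta$ of the centroid of
$$K_t=\Big\{w\in\bB:F_t(w)\le\min_{\bB}F_t+4\epsilon_t\Big\}.$$
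\item Each machine returns its average of $g(c_t,z)$, rounded to $\cN$. The weighted average $g_t$ of the replies satisfies $\|g_t-Pg(c_t,\cdot)\|\le\eta$.
\item The coordinator forms $F_{t+1}(w)=P_sD(w,c_t,\cdot)+\ip{g_t}w+\frac\lambda2\|w\|^2$.
\end{enumerate}
The output minimizes $F_T$ over $\bB$. Each $F_t$ is convex and continuous, so $K_t$ is a convex body.

The communication is as stated. In a stream, the first pass draws the subsample by reservoir sampling. Each later pass accumulates one average subgradient to accuracy $\eta$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold for all $w\in\bB$ and $c\in\cN$, where $r=\|w-w_*\|$ and $V=D(w,c)+D(w_*,c)$:
\begin{align}
\big|(P_s-P)[\ell(w,\cdot)-\ell(w_*,\cdot)]\big|&\le\sqrt\theta\,r+\theta^2,\label{eq:c1}\\
\big|(P_s-P)[D(w,c,\cdot)-D(w_*,c,\cdot)]\big|&\le\sqrt{\theta rV}+\theta r+\theta^2.\label{eq:c2}
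\end{align}
\end{lemma}
\begin{proof}
The Hoeffding and Bernstein inequalities remain valid for sampling without replacement \cite[Theorem 4]{Hoeffding}. Fix $w,c\in\cN$ and put $L=s\theta/4$. The function in \eqref{eq:c1} is bounded by $r$, so its deviation is at most $r\sqrt{2L/s}$, except with probability $2e^{-L}$.

The function $X$ in \eqref{eq:c2} satisfies $|X|\le2r$. It also satisfies $P|X|\le V$, since the remainders are non-negative. Thus $PX^2\le2rV$. Its deviation is at most
$$\sqrt{4rVL/s}+8rL/(3s)\le\sqrt{\theta rV}+\theta r,$$
except with probability $2e^{-L}$. The total failure probability is at most $4|\cN|^2e^{-L}=\delta$.

For general $w$, pass to a net point within distance $\eta$. The left sides change by at most $4\eta$, and $r$ changes by at most $\eta$. Since $r\le2$ and $V\le8$, the product $rV$ increases by at most $14\eta$. The additional error is at most $5\eta+\sqrt{14\eta}\le9/s^2\le\theta^2$.
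\end{proof}

\begin{lemma}\label{lem:center}
Let $K$ be a convex body with
$$\{w\in\bB:\cE(w)\le e\}\subset K\subset\{w\in\bB:\cE(w)\le10e\},$$
where $e>0$. If $c\in\bB$ is within distance $e$ of the centroid of $K$, then
$$D(w,c)\le15d\max\{\cE(w),e\}\qquad\text{for all }w\in\bB.$$
\end{lemma}
\begin{proof}
Let $\bar c$ be the centroid. The Minkowski--Radon theorem states that $\bar c-(w-\bar c)/d\in K$ whenever $w\in K$; see \cite{Grunbaum}. Put $G=Pg(c,\cdot)+\lambda c$ and $A(w)=\ip G{c-w}$. Then $G\in\partial F(c)$ and $\|G\|\le2$. For $w\in K$ and $w'=\bar c-(w-\bar c)/d$,
$$A(w)\le2e+d\ip G{w'-\bar c}\le2e+d\big(F(w')-F(c)+2e\big)\le14de.$$

If $\cE(w)>e$, put $p=e/\cE(w)$. By convexity, $(1-p)w_*+pw\in K$. The function $A$ is affine and $A(w_*)\ge F(c)-F(w_*)\ge0$, so $pA(w)\le14de$. Hence $A(w)\le14d\max\{\cE(w),e\}$ on all of $\bB$. Finally,
$$D(w,c)=F(w)-F(c)+A(w)-\tfrac\lambda2\|w-c\|^2\le\cE(w)+A(w).$$
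\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds}]
Work on the event of Lemma \ref{lem:conc}. We show by induction that
\begin{equation}\label{eq:inv}
\Delta_t(w):=\big|F_t(w)-F_t(w_*)-\cE(w)\big|\le\tfrac12\cE(w)+\epsilon_t\qquad(w\in\bB).
\end{equation}
Write $r=\|w-w_*\|$ and $\cE=\cE(w)$. We always have $r\le2$. If $\lambda=1$, strong convexity also gives $r\le\sqrt{2\cE}$.

For $t=1$, inequality \eqref{eq:c1} gives $\Delta_1\le2\sqrt\theta+\theta^2\le\epsilon_1$ if $\lambda=0$. It gives $\Delta_1\le\cE/2+\theta+\theta^2\le\cE/2+\epsilon_1$ if $\lambda=1$.

Suppose that \eqref{eq:inv} holds for $t$. Then $-\epsilon_t\le\min_{\bB}F_t-F_t(w_*)\le0$, and therefore
$$\{\cE\le\epsilon_t\}\subset K_t\subset\{\cE\le10\epsilon_t\}.$$
Lemma \ref{lem:center} gives $D(w,c_t)+D(w_*,c_t)\le30d\max\{\cE,\epsilon_t\}$. Up to an additive constant,
$$F_{t+1}(w)-F(w)=(P_s-P)D(w,c_t,\cdot)+\ip{g_t-Pg(c_t,\cdot)}w.$$
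Put $H=\max\{\cE,\epsilon_{t+1}\}$. Since \eqref{eq:c2} holds for every net point, it applies to $c_t$ and yields
\begin{equation}\label{eq:four}
\Delta_{t+1}(w)\le\sqrt{\mu rH}+\sqrt{\mu r\epsilon_t}+\mu r+\mu^2.
\end{equation}
By \eqref{eq:rec} and $\mu\le1$, we have
\begin{align*}
r&\le2,&\mu&\le2^{-13}H,&\mu\epsilon_t&\le2^{-13}H^2&&\text{if }\lambda=0,\\
r&\le\sqrt{2H},&\mu&\le2^{-13/2}\sqrt H,&\mu\epsilon_t&\le2^{-13/2}H^{3/2}&&\text{if }\lambda=1.
\end{align*}
In both cases each term of \eqref{eq:four} is at most $H/8$. This proves \eqref{eq:inv} for $t+1$.

Since $F_T(\hat w)\le F_T(w_*)$, inequality \eqref{eq:inv} gives $\cE(\hat w)\le2\epsilon_T$, as required.
\end{proof}

\subsection{Proof of Theorems \ref{th:reg}(b) and \ref{th:con}(b)}
We return to the original scaling and reduce from the following game. Player $0$ holds $u_0\in[M]$, and player $j\in\{1,\dots,T\}$ holds a table $\pi_j:[M]\to[M]$. The inputs are independent and uniform. Put $u_j=\pi_j(u_{j-1})$. In each of $T$ rounds, the players write on a public board in the order $T,T-1,\dots,0$.

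\begin{lemma}\label{lem:pc}
Suppose that at most $k$ bits are written, and that the board determines a list of at most $M/3$ values which contains $u_T$ with probability at least $2/3$. Then $k\ge M/(9T^2)$.
\end{lemma}
\begin{proof}
By averaging, we may fix the randomness of the protocol. Let $X_j$ be the input of player $j$, let $\Pi_t$ be the board after $t$ rounds, and put $Z_t=(\Pi_t,X_0,\dots,X_{t-1})$. Let $\delta_t$ be the expected total variation distance from uniform of the law of $u_t$ given $Z_t$. Then $\delta_0=0$.

Fix $t<T$. Let $Y$ consist of $Z_t$ and the messages of players $T,\dots,t+1$ in round $t+1$. The inputs that produce a given board form a product set, so $X_t,\dots,X_T$ are independent given $Z_t$. Hence $X_t$ is independent of $(Y,X_{t+1})$ given $Z_t$. It follows that $u_t$ has the same law given $Y$ as given $Z_t$, and that $\pi_{t+1}$ has the same law given $(Y,X_t)$ as given $Y$. Moreover, $(Y,X_t)$ and $Z_{t+1}$ determine each other.

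Let $v(Y,u)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(u)$ given $Y$. The preceding facts and Pinsker's inequality give
$$\delta_{t+1}=\bE v(Y,u_t)\le\delta_t+\frac1M\sum_u\bE v(Y,u)\le\delta_t+\sqrt{\frac1{2M}\sum_uI(\pi_{t+1}(u);Y)}.$$
The entries of $\pi_{t+1}$ are independent, so the last sum is at most $I(\pi_{t+1};Y)$. This is at most $k$, since $\pi_{t+1}$ is independent of $X_0,\dots,X_{t-1}$. Thus $\delta_T\le T\sqrt{k/M}$. The success probability is at most $1/3+\delta_T$, which proves the lemma.
\end{proof}

The next lemma converts sums of ramp functions into data sets. The \emph{mass} of a sum $\sum_i(\ip{a_i}w-b_i)_+$ is $\sum_i(\|a_i\|+|b_i|)$.

\begin{lemma}\label{lem:data}
Assume the conditions on $\ell,\lambda,B,\epsilon$ in either lower bound. Let $\Psi_0,\dots,\Psi_T$ be functions on $\bR^{d-1}$, each a sum of at most $J$ ramps with mass at most $1/(64(T+1))$. Put $\Psi=\sum_j\Psi_j+\frac\lambda2\|\cdot\|^2$. There are data sets $\cS_0,\dots,\cS_T$ of fixed sizes $\mathrm{poly}(J,T,1/\epsilon)$, with $\cS_j$ depending only on $\Psi_j$, such that every $\epsilon$-minimizer $(w,v)\in\bR^{d-1}\times\bR$ for their union satisfies
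$$\Psi(w)\le\Psi(w^\circ)+2\epsilon\qquad\text{whenever }\|w^\circ\|\le1.$$
\end{lemma}
\begin{proof}
Write each nonzero ramp as $p(\ip aw-b)_+$ with $\|a\|+|b|=1/2$. The weights $p$ of each $\Psi_j$ sum to at most $1/(32(T+1))$. We first allow weighted examples. Unused weight goes to examples with $x=0$, whose loss is constant.

\emph{Hinge loss.} All labels are $1$. Represent the ramp by $x=(-a,(1+b)/2)$ with weight $p$. Then $\|x\|\le1$, and its loss at $(w,2)$ is $(\ip aw-b)_+$. Add to $\cS_0$ the features $(0,1/2)$ and $(0,-1/2)$, with weights $1/2$ and $1/4$.

When the last coordinate moves from $2$ to $v$, these two examples raise $F$ by at least $|v-2|/8$. The other examples and the regularizer lower it by at most $(1/32+2\lambda)|v-2|\le|v-2|/8$. So $F(w,v)\ge F(w,2)=\Psi(w)+\mathrm{const}$. The point $(w^\circ,2)$ is feasible.

\emph{Absolute loss.} Represent the ramp by two examples with feature $(a,0)$, labels $b$ and $-1$, and weight $p/2$ each. Since $t_+=(|t|+t)/2$ and $|\ip aw+1|\ge\ip aw+1$, we have $F(w,v)\ge\Psi(w)+\mathrm{const}$. Equality holds at $(w^\circ,0)$.

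\emph{Removing the weights.} Take $N$ divisible by $4(T+1)$, and replace each example of weight $p$ by $\lfloor pN\rfloor$ copies. Pad with zero features so that $|\cS_j|=N/(4(T+1))$ for $j\ge1$ and $\cS_0$ holds the remaining examples. This changes $F$ by a function with Lipschitz constant at most $2J(T+1)/N$.

Every $\epsilon$-minimizer has norm at most $3$ in the constrained problem. In the regularized problem its norm is at most $2/\sqrt\lambda\le2/\epsilon$, because the losses are non-negative and $F(0)\le1$. A polynomially large $N$ therefore changes the comparison with $w^\circ$ by at most $\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds}]
\emph{Parameters.} Put $\gamma=\gamma_T\in[1/2,2]$. Let $\zeta=\epsilon$ if $\lambda=0$, and $\zeta=\lambda\epsilon$ otherwise. For a table size $M=2^q$, write
$$Q=2^{18}(T+1)^2q^7.$$
Choose $L=(T\log(1/\epsilon))^{C}$ so that $4Q^3\le L$ whenever $q\le2\log_2(1/\zeta)$. If $1/\zeta\le L^{30}$, the claimed lower bound is zero once the constant in the theorem is large enough. Otherwise, let $M$ be the largest power of two not exceeding $(L\zeta)^{-1/\gamma}$. Then $M\le\zeta^{-2}$ and
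\begin{equation}\label{eq:M}
4Q^3\zeta\le M^{-\gamma},\qquad M\ge\frac{\zeta^{-1/\gamma}}{2L^2}\ge\zeta^{-2/5}\ge216(T+1).
\end{equation}
If $\lambda>0$, then $\zeta\le\lambda^5$, so also $M\ge\lambda^{-2}$.

We shall construct sums of ramps $\Phi_0,\dots,\Phi_T$, where $\Phi_j$ depends only on the input of player $j$. Each has $\mathrm{poly}(M,T)$ terms and mass at most $Q/(64(T+1))$. We shall also give a point $w^\circ$ with $\|w^\circ\|\le1$ and a number
\begin{equation}\label{eq:gap}
\Gamma\ge\frac\epsilon\zeta\cdot\frac{M^{-\gamma}}{Q^2}
\end{equation}
such that $\Phi=\sum_j\Phi_j+\frac{\lambda Q}2\|\cdot\|^2$ has the following property:
\begin{quote}
$(*)$ From any feasible $w$ with $\Phi(w)<\Phi(w^\circ)+\Gamma$, one can compute, without the inputs, a list of at most $72(T+1)$ values that contains $u_T$.
\end{quote}

This suffices. Apply Lemma \ref{lem:data} with $\Psi_j=\Phi_j/Q$. By \eqref{eq:M} and \eqref{eq:gap}, $2\epsilon Q<\Gamma$, so every $\epsilon$-minimizer yields such a list. The players simulate a $T$-round protocol by writing their replies on the board. They simulate a $T$-pass algorithm on the stream $\cS_T,\dots,\cS_0$ by writing its memory $T(T+1)$ times. By Lemma \ref{lem:pc}, the cost in either model is at least $M/(9T^3(T+1))$. Together with \eqref{eq:M}, this is the claimed bound.

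It remains to construct $\Phi$. Set $f_0=1$ and $\rho_0=1/Q$. For $j\ge1$, set
$$(f_j,\rho_j)=\begin{cases}\big(M^{-\alpha_j},\ 1/Q\big)&\text{if }\lambda=0,\\ \big(M^{-\beta_j/2},\ M^{-\beta_j/2}/(16\lambda Q)\big)&\text{if }\lambda>0.\end{cases}$$
Both sequences are non-increasing, $f_1=M^{-1/2}$, and
\begin{equation}\label{eq:par}
\lambda Q\rho_j\le\frac{f_j}{16}\quad(j\ge0),\qquad\frac{f_{j-1}\rho_{j-1}}{f_j\rho_j}\ge f_jM\quad(j\ge1).
\end{equation}
For $j\ge2$, the second relation is an equality by \eqref{eq:rec}. For $j=1$, it follows from $\rho_1\le\rho_0$.

\medskip
\emph{Case 1: $f_TM\ge96q^3$.} Identify $[M]$ with $\{0,1\}^q$. The variable is $w=(w_0,\dots,w_T)$ with $w_j\in\bR^q$, and $w_j^\circ=\rho_ju_j$. Thus $\|w^\circ\|\le1$. Player $0$ uses
$$\Phi_0(w)=\|w_0-\rho_0u_0\|_1+\sum_{j=1}^T\sum_{i=1}^q\big[(-w_{j,i})_++(w_{j,i}-\rho_j)_+\big],$$
which is a sum of ramps with mass at most $4(T+1)q$.

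Fix $j\ge1$, and let $r$ be the largest integer with
\begin{equation}\label{eq:r}
96q^3\,2^{r/2}\le f_jM.
\end{equation}
Then $0\le r\le q$ and $f_jM2^{-r/2}\le136q^3$. Split each $\xi\in\bR^q$ as $(\xi',\xi'')\in\bR^{q-r}\times\bR^r$. For $\sigma\in\{0,1\}^{q-r}$, $a\in\{0,1\}^r$ and $\tau\in\{0,\dots,r\}$, define the affine function
$$A_{\sigma,a,\tau}(\xi)=\ip a{\xi''}-\tau+\frac12-(q+1)\sum_k\big[\sigma_k(1-\xi'_k)+(1-\sigma_k)\xi'_k\big].$$
On $\{0,1\}^q$ its absolute value is at least $1/2$. It is positive there exactly when $\xi'=\sigma$ and $\ip a{\xi''}\ge\tau$.

For each $\sigma$ and each output bit $i$, take the Fourier expansion
$$2\pi_j(\sigma,v)_i-1=\sum_a\kappa_{\sigma,i,a}(-1)^{\ip av},\qquad v\in\{0,1\}^r.$$
Parseval's identity gives $\sum_a|\kappa_{\sigma,i,a}|\le2^{r/2}$. Put $e_0=1$ and $e_\tau=2(-1)^\tau$ for $\tau\ge1$, so that $(-1)^k=\sum_{\tau=0}^re_\tau\mathbf 1\{k\ge\tau\}$ for $0\le k\le r$. With $\omega_{\sigma,i,a,\tau}=\kappa_{\sigma,i,a}e_\tau$, we obtain
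\begin{equation}\label{eq:fourier}
\sum_{a,\tau}\omega_{\sigma,i,a,\tau}\mathbf 1\{\ip av\ge\tau\}=2\pi_j(\sigma,v)_i-1,\qquad\sum_{i,a,\tau}|\omega_{\sigma,i,a,\tau}|\le3q^22^{r/2}.
\end{equation}
Player $j$ uses
$$\Phi_j(w)=f_j\sum_{\sigma,i,a,\tau}|\omega_{\sigma,i,a,\tau}|\left(\rho_jA_{\sigma,a,\tau}\Big(\frac{w_{j-1}}{\rho_{j-1}}\Big)-\frac{\operatorname{sign}(\omega_{\sigma,i,a,\tau})}4\,w_{j,i}\right)_+.$$
Since $\rho_j\le\rho_{j-1}\le1$, each ramp in parentheses has mass at most $6q^2$. The mass of $\Phi_j$ is thus at most
$$6q^2f_j\,2^{q-r}\cdot3q^22^{r/2}\le2448q^7\le\frac Q{64(T+1)}.$$

At $w^\circ$ we have $|w^\circ_{j,i}|/4\le\rho_j/4$. The argument of each ramp is therefore nonzero and has the sign of $A_{\sigma,a,\tau}(u_{j-1})$. So $\Phi_j$ is differentiable at $w^\circ$, and only ramps with $\sigma=u'_{j-1}$ are active. By \eqref{eq:fourier}, \eqref{eq:r} and \eqref{eq:par},
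$$\frac{\partial\Phi_j}{\partial w_{j,i}}(w^\circ)=-\frac{f_j}4(2u_{j,i}-1),\qquad\left|\frac{\partial\Phi_j}{\partial w_{j-1,i}}(w^\circ)\right|\le6q^32^{r/2}\frac{f_j\rho_j}{\rho_{j-1}}\le\frac{f_{j-1}}{16}.$$

Let $G$ be the gradient of the convex function $\Phi-\Phi_0$ at $w^\circ$. By \eqref{eq:par}, the regularizer contributes at most $f_j/16$ to each coordinate of block $j$. Hence $|G_{0,i}|\le1/8$, and
$$\frac{f_j}8\le-(2u_{j,i}-1)G_{j,i}\le\frac{3f_j}8\qquad(j\ge1).$$
Convexity gives $\Phi(w)-\Phi(w^\circ)\ge\Phi_0(w)+\ip G{w-w^\circ}$, and the right side is a sum over coordinates. Each coordinate of block $0$ contributes a non-negative amount.

For $j\ge1$, the value $w^\circ_{j,i}$ is an endpoint of $[0,\rho_j]$. A move toward the other endpoint raises the right side at rate at least $f_j/8$. A move in the opposite direction raises it at rate at least $1-3f_j/8\ge f_j/8$. Therefore
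$$\Phi(w)-\Phi(w^\circ)\ge\frac{f_T}8\|w_T-\rho_Tu_T\|_1.$$
Take $\Gamma=f_T\rho_T/16$. For $w$ as in $(*)$, rounding $w_T/\rho_T$ recovers $u_T$. Finally, $\Gamma$ equals $M^{-\alpha_T}/(16Q)$ or $M^{-\beta_T}/(256\lambda Q)$, so \eqref{eq:gap} holds.

\medskip
\emph{Case 2: $f_TM<96q^3$.} The exponent is now close to its limit, and one ramp per table entry is enough. Put $\nu=1/(72(T+1))$. Choose unit vectors $\psi_1,\dots,\psi_M$ with $|\ip{\psi_u}{\psi_{u'}}|\le\nu$ for $u\ne u'$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(q/\nu^2)$ have this property with positive probability.

Let $\rho=(T+1)^{-1/2}$ if $\lambda=0$, and $\rho=1/(4\lambda Q(T+1)M)$ otherwise. Put $w_j^\circ=\rho\psi_{u_j}$, so that $\|w^\circ\|\le1$. Define
$$\Phi_0(w)=\frac1M\big(\rho-\ip{\psi_{u_0}}{w_0}\big)_+,\qquad\Phi_j(w)=\frac1M\sum_u\big(\ip{\psi_u}{w_{j-1}}-\ip{\psi_{\pi_j(u)}}{w_j}-2\nu\rho\big)_+.$$
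Each function has mass at most $2$ and vanishes at $w^\circ$. With $\Gamma=\rho/(8M)$, we have $\Phi(w^\circ)\le\Gamma$.

A point $w$ as in $(*)$ thus has $\Phi(w)<\rho/(4M)$. Keep only the ramps along $u_0,\dots,u_T$ and add their arguments. This gives
$$\ip{\psi_{u_T}}{w_T}\ge\rho-2T\nu\rho-\rho/4\ge\rho/2.$$
Also $\|w\|^2\le9(T+1)\rho^2$. For $\lambda=0$ this is feasibility, and for $\lambda>0$ it follows from $\frac{\lambda Q}2\|w\|^2<\rho/(4M)$.

List all $u$ with $\ip{\psi_u}{w_T}\ge\rho/2$. If there are $k$ of them, the Cauchy--Schwarz inequality for their sum gives
$$k^2/4\le9(T+1)(k+\nu k^2),$$
so $k\le72(T+1)$. This proves $(*)$.

The case assumption says that $M^{-1}>f_T/(96q^3)$. Consequently,
$$\Gamma\ge\frac{M^{-\alpha_T}}{768q^3\sqrt{T+1}}\quad\text{if }\lambda=0,\qquad\Gamma\ge\frac{M^{-\beta_T}}{32\cdot96^2(T+1)q^6\lambda Q}\quad\text{if }\lambda>0.$$
Both bounds imply \eqref{eq:gap}.

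Each construction uses $O(T^3\log(1/\epsilon))$ coordinates. In a larger dimension, set the remaining features to zero. The corresponding coordinates of the predictor can then only increase the objective.
\end{proof}

\subsection{Proof of Theorem \ref{th:iid}}
\begin{proof}
Take $\delta=1/N$, $T=1+\lceil\log_{3/2}\log_2N\rceil$ and $s_0=\lceil2d^2\sqrt N\log N\rceil$. Then $h_{s,\delta}/s\le N^{-1/2}$ whenever $s_0\le s\le N$.

If $n\ge s_0$, the coordinator uses its own data as the subsample. Otherwise, each machine contributes its first $\min\{n,\lceil s_0/m\rceil\}$ examples. In this case
$$\frac{s_0}m=\frac{s_0n}N\le\frac{s_0^2}N=O(d^4\log^2N).$$
Either the coordinator now has all the data and minimizes $F$ exactly, or it has at least $s_0$ examples and runs the protocol of Section V-B.

The data are exchangeable. Given their multiset, any fixed set of positions is therefore a uniform sample without replacement, and Lemma \ref{lem:conc} applies. The rest of the analysis is deterministic and holds for every split. By the choice of $T$, we have $N^{-\beta_T/2}\le2/N$ and $N^{-\alpha_T/2}\le2/\sqrt N$. On the failure event, the error is at most $4/\lambda$ or $4B$, respectively. Thus $\bE[F(\hat w)-F_*]$ is $O(1/(\lambda N))$ or $O(B/\sqrt N)$.

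Under Assumption \ref{as:reg}, Theorem 1 of \cite{SSS} gives, for each $p\in(0,1)$, with probability at least $1-p$ and simultaneously for all $w$,
$$R(w)-\min R\le2\big(F(w)-F_*\big)+\frac{C\log(e/p)}{\lambda N}.$$
Integrating this tail bound proves the first claim. Under Assumption \ref{as:con}, symmetrization and contraction \cite{BM} give
$$\bE\sup_{w\in\cW}\big|(R-F)(w)-(R-F)(0)\big|\le\frac{CB}{\sqrt N},$$
which proves the second.
\end{proof}

\end{document}
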